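# Safe coalition strategies on deterministic arenas: fixed-parameter tractability in the automaton size, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the safety coalition problem, agents who do not know their number must keep a concurrent game safe. The edges of the arena are labeled by finite automata that read the joint action. Bertrand, Bouyer and Majumdar showed that the problem is PSPACE-hard and in EXPSPACE, and that winning may take exponential memory. We prove that on deterministic arenas it is solvable in time $f(s)\cdot|\mathcal G|$, where $s$ is the size of the largest edge automaton and $f$ is computable. For fixed $s$, linear memory then suffices. When $s$ is unrestricted, the problem is NEXPTIME-complete on deterministic arenas of bounded out-degree. Without determinism, it is EXPSPACE-complete already for one fixed finite set of edge languages over two actions.

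## 1 Introduction

**Context.** A protocol for a network of unknown size must work for every number of participants. In the corresponding synthesis problem, each participant receives one strategy, and the resulting profile must meet the specification however many of them are present.

**Parameterized concurrent games.** In a classical concurrent game, the agents choose actions simultaneously and their joint action determines the next vertex [1]. Bertrand, Bouyer and Majumdar [2] extended this model to an unknown number of agents. A joint action becomes a word, each edge carries a regular language, and the languages leaving a vertex may overlap. They proved that reachability for one agent against all the others is PSPACE-complete. Antichain algorithms for that problem appear in [5].

**Coalition problems.** The cooperative problem for safety was introduced in [3]. The main theorem there states that it is PSPACE-hard and in EXPSPACE, and that exponential memory is sufficient and sometimes necessary. The synthesized strategies play ultimately periodic words that may need doubly exponential descriptions. Both lower bounds of [3] use deterministic arenas of bounded out-degree, with automata that count modulo larger and larger primes. We know of no published improvement of these bounds. For cooperative reachability, Bertrand, Bouyer, Lapointe and Mascle [4] proved PSPACE-completeness for repeated games, which correspond to arenas with three vertices.

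**Contribution.** We separate the cost of the graph from the cost of the automata. The results, stated precisely in Theorem 3, are as follows.

| Arenas | Edge automata | Complexity |
|---|---|---|
| deterministic | size at most $s$ | time $f(s)$ times the input size; in NL for fixed $s$ |
| deterministic, bounded out-degree | arbitrary | NEXPTIME-complete |
| nondeterministic | one suitable fixed finite set | EXPSPACE-complete |

The first line is the main result. It rests on a structural fact: on deterministic arenas, the coalition needs only a finite set of moves, *which depends on the automata and not on the graph*. We derive this from Kruskal's tree theorem. The proof uses the observation that replaying an earlier move does no harm, which is also exploited in [3, 4].

The second line improves both complexity bounds of [3] on the class containing its lower-bound constructions. It also reduces the description of strategies on that class to a single exponential.

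The third line shows that determinism cannot be dropped from the first. Since P $\ne$ EXPSPACE, this needs no complexity assumption.

## 2 Game setting

We write $[w]_k$ for the prefix of length $k$ of a word $w$. The model is that of [3].

**Definition 1.** A *parameterized arena* $\mathcal A=\langle V,\Sigma,\Delta\rangle$ is a finite directed graph on $V$ in which each edge $(v,v')$ carries a nonempty regular language $\Delta(v,v')\subseteq\Sigma^+$. The languages leaving each vertex must cover $\Sigma^+$. The arena is *deterministic* if the languages leaving each vertex are pairwise disjoint.

As in [3], each language is given by a complete deterministic finite automaton. The *size* of such an automaton is its number of states times $|\Sigma|$.

**Histories and strategies.** Fix an initial vertex $v_0$. A *history* is a finite path from $v_0$. A *move* is a word in $\Sigma^\omega$, whose $i$-th letter is the action of Agent $i$. A *coalition strategy* $\sigma$ maps histories to moves. It uses $m$ *memory states* if it is computed by a deterministic $m$-state machine that reads the history and outputs moves.

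**Outcomes.** A number $k\ge1$ of agents is called a *size*. The strategy $\sigma$ *generates* the history $v_0\cdots v_p$ for size $k$ if
$$[\sigma(v_0\cdots v_i)]_k\in\Delta(v_i,v_{i+1})\qquad\text{for all } i<p.$$
Let $H_k(\sigma)$ be the set of these histories, and let $H(\sigma)=\bigcup_k H_k(\sigma)$.

**The safety coalition problem.** A game $\mathcal G$ consists of an arena, an initial vertex and a set $S\subseteq V$ of safe vertices. Its description has length $|\mathcal G|$. A strategy *wins for $k$* if $H_k(\sigma)\subseteq S^+$, and is *winning* if it wins for every $k$.

> **Safety coalition problem**
> **Input:** a game $\mathcal G$.
> **Question:** is some coalition strategy winning?

A number $\kappa$ is a *cutoff* for $\mathcal G$ if the existence of a strategy that wins for all $k\le\kappa$ implies the existence of a winning strategy.

**Example 2.** Take vertices $v_0,\dots,v_n,\top$, where $v_n$ and $\top$ are sinks and only $v_n$ is unsafe. From $v_i$ with $i<n$, the words of $0^*1$ lead to $\top$ and all other binary words lead to $v_{i+1}$. A move has at most one prefix in $0^*1$, so each step rescues at most one size. The coalition can win for the sizes $1,\dots,n$, but not for all sizes. Thus deterministic arenas over fixed languages have no common cutoff. What we shall bound independently of the graph is the set of moves.

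**Theorem 3.**

**(a)** There is a computable function $f$ such that, on deterministic arenas whose edge automata have size at most $s$, the safety coalition problem is solvable in time $f(s)\cdot|\mathcal G|$. For positive instances, the algorithm returns a winning strategy with at most $f(s)\cdot|V|$ memory states, whose moves have the form $uz^\omega$ with $|uz|\le f(s)$. For every fixed $s$, the problem on these arenas is in NL.

**(b)** For every fixed $d\ge2$, the problem is NEXPTIME-complete on deterministic arenas of out-degree at most $d$. These games have a cutoff $2^{\mathrm{poly}(|\mathcal G|)}$. The positive instances have winning strategies whose whole description, moves included, has size $2^{\mathrm{poly}(|\mathcal G|)}$.

**(c)** There is a finite set $\mathcal L$ of regular languages over $\{0,1\}$ such that the problem is EXPSPACE-complete on possibly nondeterministic arenas with all edge languages in $\mathcal L$.

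Running times refer to a random-access machine, and hardness is under polynomial-time reductions.

## 3 Solving the safety coalition problem

Sections 3.1 and 3.2 prove (a). Sections 3.3 and 3.4 give the upper and lower bounds of (b). Section 3.5 proves (c).

### 3.1 Short solutions of constraint trees

Fix a complete deterministic automaton $M$ over $\Sigma$, with state set $Q$ and initial state $q_0$. Its accepting states play no role. Put $r=|Q|$, and write $x\cdot u$ for the state reached from $x$ on reading $u$.

**Definition 4.** A *constraint tree* is a finite ordered tree whose leaves are labeled *good* or *bad*. Each inner node $n$ has $r$ children $n1,\dots,nr$ and a label $(x_n,y_n,\pi_n)$, where $x_n,y_n\in Q$ and $\pi_n:Q\to\{1,\dots,r\}$.

An *assignment of length* $\ell\ge1$ gives each inner node $n$ a word $w_n\in\Sigma^\ell$ with $x_n\cdot w_n=y_n$. Each $k\in\{1,\dots,\ell\}$ then follows a branch from the root, going from $n$ to its child number $\pi_n(x_n\cdot[w_n]_k)$. The assignment is a *solution* if every $k$ reaches a good leaf.

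Ordinary pumping bounds the shortest solution exponentially in the number of nodes. We show that a bound exists which does not depend on the tree at all.

The *homeomorphic embedding* $\trianglelefteq$ is the least relation on trees over a ranked alphabet that satisfies two rules:

- **(match)** if $t_d\trianglelefteq t'_d$ for all $d$, then $g(t_1,\dots,t_m)\trianglelefteq g(t'_1,\dots,t'_m)$, where $m\ge0$;
- **(skip)** if $t\trianglelefteq t'_d$ for some $d$, then $t\trianglelefteq g(t'_1,\dots,t'_m)$.

**Theorem 5** (Higman [6], Kruskal [7]). In every infinite sequence $t_1,t_2,\dots$ of finite trees over a finite ranked alphabet, there are $i<j$ with $t_i\trianglelefteq t_j$.

The *past* $P_n$ of a node $n$ is the set of pairs (label of $m$, $d$) such that $m$ is a proper ancestor of $n$ and $n$ lies in the subtree of $md$. Pasts grow along branches. Let $\widehat T$ be the tree $T$ with the past of each node added to its label, and let $\widehat T_n$ be the subtree of $\widehat T$ at $n$. The enriched labels still form a finite ranked alphabet.

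**Lemma 6.** Let $T$ and $T'$ be constraint trees with the same set of inner labels, and suppose $\widehat T\trianglelefteq\widehat{T'}$. If $T$ has a solution of length $\ell$, then so does $T'$.

*Proof.* Fix a solution $(w_n)$ of $T$ of length $\ell$. Let $K_n$ be the set of those $k$ whose branch visits $n$. Every inner node of $T'$ has a *default* word of length $\ell$ with the right endpoints, namely the word of some equally labeled node of $T$.

We prove the following claim by induction on the height of a node $n'$ of $T'$.

> If $P_n=P_{n'}$ and $\widehat T_n\trianglelefteq\widehat{T'}_{n'}$, then the subtree at $n'$ has an assignment of length $\ell$ that leads every $k\in K_n$ from $n'$ to a good leaf.

Suppose the embedding is obtained by (match). Then $n$ and $n'$ have the same label. If they are leaves, then either both are good or $K_n$ is empty. If they are inner nodes, give $n'$ the word $w_n$. The elements of $K_n$ sent to $n'd$ are exactly those of $K_{nd}$, and $P_{nd}=P_{n'd}$. The induction hypothesis applies to each pair $(nd,n'd)$.

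Suppose the embedding is obtained by (skip), so that $\widehat T_n\trianglelefteq\widehat{T'}_{n'd}$ for some $d$. Some node $m'$ in the subtree of $n'd$ carries the enriched label of $n$. Hence
$$P_n=P_{n'}\subseteq P_{n'd}\subseteq P_{m'}=P_n .$$
So $P_{n'd}=P_n$, and in particular $P_n$ contains the pair (label of $n'$, $d$). This means that $n$ has an ancestor $m$ in $T$ with the same label as $n'$, and that $n$ lies in the subtree of $md$.

Give $n'$ the word $w_m$. Every $k\in K_n$ went from $m$ to $md$, so it now goes from $n'$ to $n'd$. Apply the induction hypothesis to $(n,n'd)$. No element of $K_n$ enters the other subtrees of $n'$, so we fill them with default words.

This proves the claim. Both roots have empty past, and the claim applied to them is the lemma. ∎

**Proposition 7.** From $M$ one can compute a number $c$ such that every solvable constraint tree has a solution of length at most $c$.

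*Proof.* Call $\ell\ge2$ *reducible* if every tree with a solution of length $\ell$ has a shorter one.

*Some number is reducible.* Otherwise, for each $\ell\ge2$ there is a tree $T^{(\ell)}$ whose shortest solution has length $\ell$. Infinitely many of these trees have the same set of inner labels. Among them, Theorem 5 gives $i<j$ such that the enriched $T^{(i)}$ embeds in the enriched $T^{(j)}$. By Lemma 6, $T^{(j)}$ has a solution of length $i$, a contradiction.

*If $\ell$ is reducible, so is every larger number.* Write the words of a longer solution as $w_n=u_nz_n$ with $|u_n|=\ell$. The words $u_n$ solve the tree obtained by replacing each $y_n$ with $x_n\cdot u_n$. Take a shorter solution $(u'_n)$ of that tree. Then $(u'_nz_n)$ is a shorter solution of the original tree.

*Reducibility is decidable.* Let $\mathcal W_m(T)$ be the family of sets $K\subseteq\{1,\dots,m\}$ such that some assignment of length $m$ leads all of $K$ to good leaves. For a good leaf this family contains every set, and for a bad leaf only $\emptyset$. If $T$ has root label $(x,y,\pi)$ and subtrees $T_1,\dots,T_r$, then $K\in\mathcal W_m(T)$ if and only if some $w\in\Sigma^m$ with $x\cdot w=y$ satisfies
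$$\{k\in K:\pi(x\cdot[w]_k)=d\}\in\mathcal W_m(T_d)\qquad\text{for all }d.$$
So the *profile* $(\mathcal W_1(T),\dots,\mathcal W_\ell(T))$ is computable from the root label and the profiles of the subtrees. There are finitely many possible profiles, and those that occur can be found by saturation from the leaves. A tree has a solution of length $m$ exactly when $\{1,\dots,m\}\in\mathcal W_m(T)$. The profiles that occur therefore tell whether $\ell$ is reducible.

Test $\ell=2,3,\dots$ in turn, and let $c$ be the first reducible number. ∎

### 3.2 Synthesis with a fixed set of moves

Consider a deterministic arena whose edge automata have size at most $s$. Name their states and letters by integers at most $s$, and let $M$ be the product of the *distinct* automata that occur. For a given $s$ there are finitely many possible $M$, and they can be listed. Hence every number computed from $M$ is bounded by a computable function of $s$.

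For a nonempty word $u$, the state $q_0\cdot u$ determines the successor of any vertex $v$ under $u$. In particular $v$ has at most $r$ successors. Number them, and let $\pi_v(q_0\cdot u)$ be the number of the successor under $u$. On states not of this form, set $\pi_v=1$.

With $c$ from Proposition 7, define the finite set of moves
$$F=\{uz^\omega:\ 1\le|u|,|z|\le c,\ \ q_0\cdot u=q_0\cdot uz\}.$$

**Proposition 8.** On this deterministic arena, for every strategy $\sigma$ there is a strategy $\sigma'$ with all moves in $F$ such that $H(\sigma')\subseteq H(\sigma)$.

*Proof.* Fix $p\ge1$. Form a tree whose inner nodes are the histories in $H(\sigma)$ with at most $p$ vertices. If an inner node $h$ ends in $v$, and $v'$ is the $d$-th successor of $v$, then the $d$-th child of $h$ is $hv'$. If this child is not an inner node, it is a leaf, which is good exactly when $hv'\in H(\sigma)$. Add good leaves so that each inner node has $r$ children.

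The tree is finite, so there are $1\le i<j$ such that
$$q_0\cdot[\sigma(h)]_i=q_0\cdot[\sigma(h)]_j=:x_h\qquad\text{for every inner node } h.$$
We label the tree in two ways. In the first, an inner node $h$ ending in $v$ gets the label $(q_0,x_h,\pi_v)$. In the second it gets $(x_h,x_h,\pi_v)$. The first $i$ letters of the moves $\sigma(h)$ solve the first tree, and their letters $i+1,\dots,j$ solve the second.

By Proposition 7, the two trees have solutions $(u_h)$ and $(z_h)$ of lengths $\ell_1,\ell_2\le c$. Put $\sigma_p(h)=u_hz_h^\omega\in F$ on inner nodes, and use any move of $F$ on other histories.

Under $\sigma_p$, a size $k\le\ell_1$ follows the branch of $k$ in the first solution. A size $\ell_1+m\ell_2+k$, with $m\ge0$ and $1\le k\le\ell_2$, follows the branch of $k$ in the second. All these branches end in good leaves. Hence every history of $H(\sigma_p)$ with at most $p+1$ vertices lies in $H(\sigma)$.

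This last property depends only on the moves at histories with at most $p$ vertices, and it implies the same property for smaller $p$. Since $F$ is finite, König's lemma gives one strategy that has it for all $p$. ∎

*Proof of Theorem 3(a).* By Proposition 8, it suffices to consider strategies with moves in $F$. Let $I=\{1,\dots,c+c!\}$. For $w\in F$ and $k>c+c!$ we have $q_0\cdot[w]_k=q_0\cdot[w]_{k-c!}$. Such a strategy is therefore winning as soon as it wins for all $k\in I$.

We now use a knowledge game in the style of [2]. Its positions are the pairs $(v,K)$ with $\emptyset\ne K\subseteq I$, and it starts at $(v_0,I)$. At $(v,K)$ the coalition picks $w\in F$. The opponent replies with a position $(v',K')$ such that
$$K'=\{k\in K:[w]_k\in\Delta(v,v')\}\neq\emptyset .$$
The coalition must keep the first component in $S$.

After a history $h$, the second component is the set of sizes in $I$ for which the moves played so far generate $h$. So the coalition wins this turn-based game if and only if $\mathcal G$ is a positive instance.

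There are at most $|V|\,2^{|I|}$ positions, each with $|F|$ moves and at most $r$ replies per move. The usual attractor computation solves a safety game in linear time and gives a positional strategy. That strategy is a coalition strategy whose memory states are the positions. This gives the stated bounds on time, memory and moves.

Finally, let $s$ be fixed. By determinism, the sets $K$ attached to the generated histories of a given length partition $I$. Call a set of positions whose second components partition $I$ a *configuration*. A step from a configuration chooses one move for each of its positions, and replaces that position by all the replies. Winning strategies with moves in $F$ correspond to infinite sequences of safe configurations starting from $\{(v_0,I)\}$. A configuration takes $O(\log|V|)$ bits, so the existence of such a sequence can be checked in NL by guessing a lasso. ∎

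**Remark 9.** Proposition 8 does not mention $S$. On deterministic arenas, the same finite turn-based game therefore captures every objective defined by forbidding a set of histories. Examples are reaching a target by a deadline and keeping a sum of edge weights nonnegative.

### 3.3 An exponential cutoff

Consider a deterministic arena with $n$ vertices, and assume $v_0\in S$. Let $M_v$ be the product of the automata on the edges leaving $v$. Let $q$ bound the number of states of every $M_v$. If the out-degree is at most $d$, we can take $q=s^d$.

We start from the tree unfolding of [3]. Let $U$ be the set of histories that contain only safe vertices and repeat none of them. Then $|U|\le n!$. A *tree strategy* is a map $\lambda:U\to\Sigma^\omega$. For $h\in U$ ending in $v$, let $x_h(k)$ be the state of $M_v$ after reading $[\lambda(h)]_k$.

Each size $k$ traces a path in $U$ from $v_0$. At $h$, the state $x_h(k)$ determines a successor vertex $v'$. The path continues to $hv'$ if $hv'\in U$, and stops otherwise. We call $\lambda$ *safe for $k$* if the vertex $v'$ that stops the path is safe, in which case it already occurs in $h$. The nodes on the path are *active at $k$*. The list of their states is the *view at $k$*.

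A view determines the active nodes, and whether the strategy is safe for that size. A view has at most $n$ entries and is never a proper prefix of another view, so there are at most $q^n$ views. Following the path from the root also shows:

> (∗) If another tree strategy, at some size $k'$, puts every node $h$ that is active at $k$ under $\lambda$ in state $x_h(k)$, then its view at $k'$ is the view of $\lambda$ at $k$.

The next lemma is [3, Lemma 7], stated for a set of sizes.

**Lemma 10.** Let $K$ be a set of sizes. Some strategy wins for all $k\in K$ if and only if some tree strategy is safe for all $k\in K$. In that case $U$ suffices as memory.

*Proof.* If $\sigma$ wins for $k$, its restriction to $U$ is safe for $k$. Conversely, given $\lambda$, play $\lambda(h)$ in memory state $h$. On reaching a safe vertex $v'$, update the memory to $hv'$ if $hv'\in U$, and otherwise to the prefix of $h$ that ends in $v'$. Let $k\in K$. By induction, the memory state is always active at $k$ and ends in the current vertex. Hence the next vertex is safe. ∎

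Pumping the states of all nodes at once gives a doubly exponential bound. We shall pump only a short window of views. The other nodes are repaired while they are inactive, using the following form of a standard fact on walk lengths.

**Lemma 11.** In a directed graph with at most $q$ vertices, let $x$ and $y$ lie in one strongly connected component that contains a cycle. Suppose there is a walk of length $e\ge0$ from $y$ to $x$. If $g\ge q^2$ and $q!$ divides $e+g$, then there is a walk of length $g$ from $x$ to $y$.

*Proof.* Take a cycle through $x$ of length $m\le q$, and a walk from $x$ to $y$ of some length $e'$. Follow this walk, and then make $m-1$ round trips from $y$ through $x$. The total length is
$$e'+(m-1)(e+e')\equiv-e\equiv g\pmod m .$$
A shortest walk from $x$ to $y$ with length congruent to $g$ modulo $m$ repeats no pair (vertex, length so far modulo $m$). Its length is thus below $qm\le g$. Prefix it with the required number of copies of the cycle. ∎

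**Proposition 12.** Let $\kappa=n!\cdot q\cdot q!\cdot q^{nq^2}$. If some tree strategy is safe for all $k\le\kappa$, then some tree strategy is safe for all $k$ and has only moves $uz^\omega$ with $|u|,|z|\le\kappa$.

*Proof.* Let $\lambda$ be safe for all $k\le\kappa$. Call $k$ a *break* if, for some $h$, the states $x_h(k-1)$ and $x_h(k)$ lie in different strongly connected components of their automaton. A run never returns to a component it has left, so there are at most $n!(q-1)$ breaks.

The *signature* of $i\ge1$ consists of the number of breaks up to $i$, the residue of $i$ modulo $q!$, and the views at $i,\dots,i+q^2-1$. There are at most $\kappa$ signatures. Choose $1\le i<j\le\kappa+1$ with equal signatures, and put $P=j-i$. Then $q!$ divides $P$. For each $h$, the states $x_h(i),\dots,x_h(j)$ lie in one component, and this component contains a cycle.

We define a new tree strategy $\lambda'$. If $h$ is active at no $k\in[i,j)$, let $\lambda'(h)$ be $[\lambda(h)]_i$ followed by a constant letter.

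Otherwise, let $a$ and $b$ be the first and last $k\in[i,j)$ at which $h$ is active. We claim that some word $t_h$ of length $g=a+P-b\ge1$ leads from $x_h(b)$ to $x_h(a)$.

- If $a<i+q^2$, the views at $a$ and $a+P$ are equal, so $x_h(a+P)=x_h(a)$. Take the letters $b+1,\dots,a+P$ of $\lambda(h)$.
- If $a\ge i+q^2$, then $g=(a-i)+(j-b)>q^2$. Apply Lemma 11 with $x=x_h(b)$, $y=x_h(a)$ and $e=b-a$.

Let $z_h$ consist of the letters $a+1,\dots,b$ of $\lambda(h)$, followed by $t_h$. This word has length $P$ and loops on $x_h(a)$. Put $\lambda'(h)=[\lambda(h)]_a\,z_h^\omega$.

For $k<i$, no state has changed. Now let $k\in[i,j)$ and $m\ge0$. Each node $h$ that is active at $k$ under $\lambda$ has $a\le k\le b$, so under $\lambda'$ it is in state $x_h(k)$ at size $k+mP$. By (∗), the view of $\lambda'$ at $k+mP$ is the view of $\lambda$ at $k$. Since $k\le\kappa$, this view is safe. ∎

For fixed $d$ we have $\kappa=2^{\mathrm{poly}(|\mathcal G|)}$. Lemma 10 and Proposition 12 give the cutoff and the strategy size in Theorem 3(b). For membership in NEXPTIME, guess the first $\kappa$ letters of every $\lambda(h)$ and check the sizes $1,\dots,\kappa$.

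The out-degree was used only to bound $q$. The same conclusions thus hold for any out-degree if each vertex comes with a single deterministic automaton whose state names the successor, as in [4].

### 3.4 NEXPTIME lower bound

A *dependency quantified Boolean formula* has the form
$$\forall x_1\cdots\forall x_m\ \exists y_1(X_1)\cdots\exists y_r(X_r)\ \ \varphi,\qquad X_a\subseteq\{x_1,\dots,x_m\}.$$
It is true if there are functions $g_a:\{0,1\}^{X_a}\to\{0,1\}$ such that every valuation $\nu$ of the $x_i$, extended by $y_a=g_a(\nu|_{X_a})$, satisfies $\varphi$. Deciding truth is NEXPTIME-complete [8].

By adding existential variables that depend on all the $x_i$, we may assume that $\varphi$ is a conjunction of $e$ clauses with three literals each. List the literal occurrences, clause by clause, as $L_1,\dots,L_{3e}$. The *sign* of a literal is 1 if it is positive and 0 otherwise.

As in [2, 3], we encode valuations by divisibility. Let $p_i$ be the $i$-th prime, and set $\nu_t(x_i)=1$ exactly when $p_i$ divides $t$. Every valuation equals some $\nu_t$. A size $k=3et+j$, with $t\ge0$ and $1\le j\le3e$, stands for the pair $(\nu_t,L_j)$.

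The arena has alphabet $\{0,1\}$ and two sinks $\top$ and $\bot$. Only $\bot$ is unsafe.

1. At $v_0$, a size $k$ is *selected* if Agent $k$ plays 1, or if $3$ divides $k$ and Agents $k-2$ and $k-1$ both play 0. Unselected sizes go to $\top$. For each $t$ and each clause, at least one of the three corresponding sizes is selected. The coalition can make any one of the three the only selected size.
2. Selected sizes enter a chain with one vertex per variable. That vertex sends $k$ to the branch of its variable if $L_j$ is a literal of this variable. Otherwise it sends $k$ along the chain, which ends in $\top$.
3. The branch of $x_i$ is one vertex. It leads to $\top$ if $\nu_t(x_i)$ is the sign of $L_j$, and to $\bot$ otherwise.
4. The branch of $y_a$ has one diamond for each $x_i\in X_a$, whose two sides are taken according to $\nu_t(x_i)$. It ends in a test vertex, which leads to $\top$ if Agent 1 plays the sign of $L_j$, and to $\bot$ otherwise.

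The arena is deterministic and has out-degree at most two. Each automaton counts modulo a number at most $3ep_m$ and stores at most three letters, so the construction takes polynomial time.

The histories that end at the test vertex of $y_a$ correspond bijectively to the valuations of $X_a$. The choices of Agent 1 at this vertex are therefore exactly the functions $g_a:\{0,1\}^{X_a}\to\{0,1\}$. A selected size $(\nu_t,L_j)$ is won if and only if $L_j$ holds under $\nu_t$ extended by these functions.

Thus a winning strategy yields functions under which every clause has a true literal, for every valuation. Conversely, given such functions, the coalition wins by selecting one true literal for each $t$ and each clause. This completes the proof of Theorem 3(b). ∎

### 3.5 EXPSPACE lower bound for fixed languages

Membership in EXPSPACE is part of [3, Theorem 4]. For hardness we follow a familiar plan: the coalition writes down a computation, and the environment chooses a memory address to audit. The difficulty is that an automaton of fixed size cannot locate the $j$-th bit of a record. Lemma 13 lets the graph do so.

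**The source problem.** A *program* consists of integers $m\ge1$ and $N\ge m+2$, written in unary, and a 3-CNF formula $\Phi$ on two vectors of $N$ bits. In a *record* $\beta\in\{0,1\}^N$, the first $m$ bits are the *address*, bit $m+1$ is the *read bit* and bit $m+2$ is the *written bit*. Put $\beta_0=0^N$. A *run* is an infinite sequence $\beta_1,\beta_2,\dots$ of records such that, for all $t\ge1$:

- **(R1)** $(\beta_{t-1},\beta_t)$ satisfies $\Phi$;
- **(R2)** the read bit of $\beta_t$ is the written bit of the latest $\beta_{t'}$, $1\le t'<t$, with the same address, and is 0 if there is none.

The existence of a run is EXPSPACE-hard. Indeed, take a halting deterministic Turing machine with its input built into its finite control, working on $2^m$ binary cells that are initially 0. Make it idle forever once it accepts. Record $t$ holds the head position, the bits read and written and the state at step $t$, together with a bit 1 that distinguishes it from $\beta_0$. A circuit of polynomial size checks the initial state and head position, the transition rule, and that the state is not rejecting. Storing its gate values in the record turns it into a 3-CNF formula. A run exists exactly when the machine accepts.

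**Winning sets of sizes.** We build an arena over $\{0,1\}$ with two sinks $\top$ and $\bot$, of which only $\bot$ is unsafe. Every vertex except $\bot$ has an edge labeled $\{0,1\}^+$ to $\top$, so that its languages cover all words.

A move $w$ at $v$ *sends* $k$ to $v'$ if $[w]_k\in\Delta(v,v')$. A size may be sent to several successors. Call $(v,K)$ *winning* if some strategy from $v$ wins for all $k\in K$. Then $(\bot,K)$ is winning only for $K=\emptyset$. For $v\ne\bot$, the pair $(v,K)$ is winning if and only if, for some move, all the pairs
$$(v',\{k\in K: k\text{ is sent to }v'\})$$
are winning.

**Cells and tracks.** Split the positive integers into consecutive *cells* of 14 numbers. In each move, the first five agents of a cell *announce* a letter of $\{0,1,\#\}$, coded on two bits, and three *annotation* bits. The last nine numbers of the cell, regarded as sizes, are its *tracks*. They are named
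$$0,\ 1,\ \#,\ A,\ B,\ C_0,\ C_1,\ D_0,\ D_1 .$$
The first three are *letter tracks* and the others are *auxiliary*. When the size is a track of cell $i$, an edge automaton reads the announcements of cells $1,\dots,i$. It identifies the track by counting modulo 14.

The letters announced at $v_0$ form an infinite word, the *text*. To each non-sink successor, $v_0$ sends the six auxiliary tracks of every cell and the track of the letter announced in that cell. Every set $K$ considered below consists of these letter tracks and some of the auxiliary tracks. An auxiliary track of a cell is *present* if it belongs to $K$, and *erased* otherwise.

Every other non-sink vertex sends to $\bot$, in each cell, the two letter tracks that differ from the letter announced there. A winning move must therefore announce the text again. Such a vertex can also do the following.

- It can *enforce* a condition on the announcements whose violations a finite automaton detects. It sends all tracks to $\bot$ from the first violation on. This works because $K$ meets every cell.
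- It can *require* a track to be erased in certain cells, by sending that track of those cells to $\bot$.
- It can *forward* $K$ to a successor, possibly *erasing* some auxiliary tracks by not sending them to that successor.

The symbols $\#$ cut the text into *blocks* over $\{0,1\}$. Blocks may be empty, and there may be an infinite last block. The cells of a block are its *positions* $1,2,\dots$

A *mark* is an annotation bit that is set at exactly one position of each block. We enforce this by rejecting a second occurrence in a block, and rejecting a $\#$ that closes a block with no occurrence. This is exact when all blocks are finite.

**Counting.** For $b\in\{0,1\}$, the vertex $\mathsf{Count}_{0,b}$ requires $C_b$ to be erased at all positions. For $1\le j\le N$, the vertex $\mathsf{Count}_{j,b}$ lets the coalition annotate at most one position per block. It erases $C_b$ there and forwards to $\mathsf{Count}_{j-1,b}$. By induction on $j$:

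> $(\mathsf{Count}_{j,b},K)$ is winning if and only if, in each block, $C_b$ is present at no more than $j$ positions.

This holds for infinite blocks too.

**Locating a position.** Counting gives only upper bounds on positions. To obtain exact positions, we interleave two counts. For $1\le j\le N$ and $b\in\{0,1\}$, the vertex $\mathsf{Pos}_{j,b}$ forwards to all the vertices $\mathsf{Step}_{j,i,b}$ with $0\le i<j$. The vertex $\mathsf{Step}_{j,i,b}$ acts as follows in each block.

1. It has a mark, at a position $p$. It requires $D_b$ to be erased at $p$, and it erases $C_b$ at all positions after $p$.
2. If $i\ge1$, it has a second mark, at a position $p'$. It enforces $p'<p$ and erases $D_{1-b}$ at $p'$.

It forwards the resulting set to $\mathsf{Count}_{j,b}$ and, if $i\ge1$, also to $\mathsf{Pos}_{i,1-b}$.

**Lemma 13.** Suppose that all blocks are finite, that $C_0$, $C_1$ and $D_1$ are present everywhere, and that $D_0$ is erased at exactly one position of each block. Then $(\mathsf{Pos}_{j,0},K)$ is winning if and only if that position is $j$ in every block.

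*Proof.* We first show, by induction on $j$, that $(\mathsf{Pos}_{j,b},K)$ is winning whenever $D_b$ is erased at position $j$ of every block. At $\mathsf{Step}_{j,i,b}$, choose $p=j$, and $p'=i$ if $i\ge1$. Then $C_b$ remains at no more than $j$ positions per block. If $i\ge1$, then $D_{1-b}$ is now erased at position $i$, and the induction hypothesis applies.

For the converse, fix a block in which $D_0$ is erased at a position $d\ne j$.

If $d>j$, consider the successor $\mathsf{Step}_{j,0,0}$. The coalition must choose $p=d$. This leaves $C_0$ present at $d>j$ positions, so it loses from $\mathsf{Count}_{j,0}$.

For the case $d<j$, we prove a more general claim by induction on $j$. Let $1\le d<j$, and suppose that the positions of the fixed block satisfy:

- **(I1)** $D_b$ is present at all positions $\le j$ except possibly $d$, and $C_b$ is present at all positions $\le j+1$;
- **(I2)** $D_{1-b}$ is present at all positions $\le d$, and $C_{1-b}$ is present at all positions $\le d+1$.

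These conditions concern only positions that exist in the block. The claim is that $(\mathsf{Pos}_{j,b},K)$ is not winning.

Suppose it is, and consider a winning move at the successor $\mathsf{Step}_{j,d,b}$. By (I1), either $p=d$ or $p>j$. If $p>j$, the block has at least $j+1$ positions and $C_b$ stays present at the first $j+1$ of them. The coalition then loses from $\mathsf{Count}_{j,b}$. Hence $p=d$, and $1\le p'<d$.

Let $K'$ be the set forwarded to $\mathsf{Pos}_{d,1-b}$. By (I2), in $K'$ the track $D_{1-b}$ is present at all positions $\le d$ except $p'$, and $C_{1-b}$ is present at all positions $\le d+1$. By (I1), $D_b$ is present at all positions $\le p'$. The move erased $C_b$ only after $d$, so $C_b$ is present at all positions $\le p'+1$.

These are conditions (I1) and (I2) with $(d,1-b,p')$ in place of $(j,b,d)$. Since $d<j$, the induction hypothesis says that $(\mathsf{Pos}_{d,1-b},K')$ is not winning, a contradiction.

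The hypotheses of the lemma give (I1) and (I2) for $b=0$, which finishes the proof. ∎

We say that a vertex has a *mark checked at $j$* if it has a mark and one additional successor for it. To this successor only, it forwards $K$ with $D_0$ erased at the mark. The successor is a fresh vertex that forwards to $\mathsf{Pos}_{j,0}$.

Suppose that all blocks are finite and that $C_0,C_1,D_0,D_1$ are present everywhere in $K$. By Lemma 13, the coalition wins from the additional successor exactly when it puts the mark at position $j$ in every block.

**The reduction.** The non-sink successors of $v_0$ are the following.

1. The vertex $\mathsf{Count}_{N,0}$. It is won exactly when every block has length at most $N$. In analyzing the other successors, we may therefore assume that all blocks are finite.
2. A vertex with a mark checked at $N$. Together with item 1, it forces the text to be $\beta_1\#\beta_2\#\cdots$ with every $\beta_t\in\{0,1\}^N$.
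3. For each clause of $\Phi$, a vertex with three marks, checked at the positions of its three variables. It enforces that the marked bits of each block and of the previous block satisfy the clause, using zeros before the first block. All these vertices are won exactly when (R1) holds.
4. The vertex $\mathsf{Sel}_1$, described next.

For $1\le i\le m$, the vertex $\mathsf{Sel}_i$ forwards to $\mathsf{Sel}_{i,0}$ and $\mathsf{Sel}_{i,1}$. The vertex $\mathsf{Sel}_{i,a}$ has a mark checked at $i$ and forwards to $\mathsf{Sel}_{i+1}$. In doing so, it erases $A$ at the mark if the bit there equals $a$, and erases $B$ at the mark otherwise.

The paths to $\mathsf{Sel}_{m+1}$ correspond to the addresses $\alpha\in\{0,1\}^m$. After the path for $\alpha$, a block has address $\alpha$ if and only if $A$ is erased at all its positions $1,\dots,m$. It has a different address if and only if $B$ is erased at one of its positions.

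The vertex $\mathsf{Sel}_{m+1}$ has a mark checked at $m+1$. A second annotation, enforced to be constant on each block, declares the block a *hit* or a *miss*.

- In a hit, $A$ is required to be erased at all positions before the mark.
- In a miss, a third annotation must designate one position, where $B$ is required to be erased.

So the hits must be exactly the blocks with address $\alpha$. The automaton of this vertex also stores one bit, initially 0. In each hit, it enforces that the bit at the mark equals the stored bit, and then stores the bit that follows the mark. The coalition thus wins from $\mathsf{Sel}_{m+1}$ exactly when (R2) holds for the records with address $\alpha$. It wins from $\mathsf{Sel}_1$ exactly when (R2) holds for all addresses.

No track $C_b$ or $D_b$ is erased on the way to a vertex with a checked mark, so each use of Lemma 13 is justified. The coalition therefore wins from $v_0$ if and only if the program has a run.

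The arena has $O(N^2+|\Phi|)$ vertices and is acyclic apart from the loops on its sinks. The language of an edge depends only on its role in the construction, on the bits $a$ and $b$, and, for a clause, on the signs of its literals and on which of the two records each refers to. The numerical values of $i$, $j$, $m$ and $N$ affect only the graph. Hence all edge languages belong to one finite set $\mathcal L$, independent of the program. This proves Theorem 3(c). ∎

## 4 Future work

The function $f$ in Theorem 3(a) is computable, but the proof through Kruskal's theorem gives no useful estimate of it. The main open question is how fast the constant $c$ of Proposition 7 must grow with the automaton, and in particular whether it has an elementary bound.

The upper bound in Theorem 3(b) needs the product of the automata at each vertex to have polynomial size. It does not cover deterministic arenas that combine unbounded out-degree with a separate automaton on each edge.

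Finally, Theorem 3(c) exhibits one hard finite set of languages. It would be useful to characterize the finite sets for which the problem remains tractable on nondeterministic arenas.

## References

[1] R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *Journal of the ACM* 49(5), 2002.

[2] N. Bertrand, P. Bouyer, A. Majumdar. Concurrent parameterized games. *FSTTCS 2019*.

[3] N. Bertrand, P. Bouyer, A. Majumdar. Synthesizing safe coalition strategies. *FSTTCS 2020*, LIPIcs 182, 39:1–39:17. Numbering follows arXiv:2008.03770.

[4] N. Bertrand, P. Bouyer, L. Lapointe, C. Mascle. Reach together: How populations win repeated games. arXiv:2510.02984, 2025.

[5] N. Bertrand, P. Bouyer, G. Staquet. Antichains for concurrent parameterized games. arXiv:2610.11711, 2026.

[6] G. Higman. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 1952.

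[7] J. B. Kruskal. Well-quasi-ordering, the tree theorem, and Vazsonyi's conjecture. *Transactions of the American Mathematical Society* 95, 1960.

[8] G. Peterson, J. Reif, S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications* 41, 2001.
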